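\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{{\tt OPT}}
\newcommand{\ON}{{\tt ON}}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{How Much Can Look-Ahead Help in a Fading Channel?\\ A Tight $5/4$ Limit for Known Unit-Value Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sending equal-length packets with deadlines over a fading channel, with restarts, when the transmitter can predict the channel for the next $k$ transmissions. Even if all packets have unit value and are known in advance, no finite $k$ allows a competitive ratio below $5/4$, with or without randomization. In this setting the bound is tight: we give a deterministic algorithm whose ratio tends to $5/4$ as $k$ grows. For unit-value packets arriving online, the optimal deterministic ratio is $2$ for $k=1$ and $3/2$ for every $k\ge2$. For weighted packets and $k=1$, no deterministic algorithm has a ratio below $4$, even if it knows all packets in advance.
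\end{abstract}

\section{Introduction}

The rate of a wireless channel changes over time, and a transmitter can predict it only a short way ahead. A transmitter that knows all of its future traffic therefore still faces an online problem. In this paper, we ask how much throughput is lost for this reason, and how much of it a longer prediction can recover.

Li and Zhang~\cite{LZ} study weighted packets with deadlines in a fading channel, with restarts and with enough look-ahead to tell whether a packet started now will succeed. They state competitive ratios $2.618$ for an unknown channel and $2$ for a known channel. They also introduce the variant in which the packets are known and only the channel is online, and they place its ratio in $[1.618,1.832]$. The first two claims conflict with Woeginger's lower bound of $4$ for weighted equal-length intervals~\cite{W}, which applies to constant channels. On constant channels, ratio $4$ is attained by Borodin, He and Mottu~\cite{BHM}. For unit values and a constant channel, Chrobak, Jawor, Sgall and Tich\'y~\cite{CJST} prove that the optimal deterministic ratio is $3/2$ (see also~\cite{GM}), and the extension to fading channels is left open in~\cite{LZ}. Zheng, Xu and Zhang~\cite{ZXZ} give a constant-speed machine a look-ahead of $L\ge1$ job lengths on \emph{arrivals} of unit-value jobs. They prove a lower bound of $(\lfloor L\rfloor+2)/(\lfloor L\rfloor+1)$ and report upper bounds of $3/2$ for $L<2$ and $4/3$ for large $L$. Bienkowski et al.~\cite{B} study weighted one-step packets of which only the order of expiry is known.

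The lower bounds for constant channels depend on unforeseen arrivals, and the queue lower bounds of~\cite{B} depend on unequal values. With unit values and known packets, one might expect the ratio to tend to $1$ as the look-ahead $k$ grows. Our main result is that it tends to exactly $5/4$ (Theorems~\ref{t:54} and~\ref{t:upper}). We also settle unit-value packets with online arrivals for every $k\ge1$ (Theorem~\ref{t:pair}). The optimal deterministic ratios for unit values are as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & $k=1$ & $k=2$ & limit as $k\to\infty$ & whole channel known\\ \hline
packets arrive online & $2$ & $3/2$ & $3/2$ & $3/2$\\
packets known & $2$ & $3/2$ & $5/4$ & $1$
\end{tabular}
\end{center}
The lower bound $3/2$ in the first row is from~\cite{CJST}. All the lower bounds carry over to weighted packets, whereas our algorithms are for unit values only. For the weighted known-packet variant of~\cite{LZ}, where $k=1$, we prove a deterministic lower bound of $4$ (Theorem~\ref{t:four}). Its ratio is therefore not in $[1.618,1.832]$.

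\section{Model}

We use the model of~\cite{LZ} with packet length $1$. Step $t=0,1,\ldots$ lasts from time $t$ to time $t+1$ and has quality $q_t\in[0,1]$. We assume $\sum_tq_t=\infty$, which concerns only the steps after the last deadline. A transmission started at time $t$ occupies $[t,h(t))$, where
\[
h(t)=\min\{t' : q_t+\cdots+q_{t'-1}\ge1\}.
\]
The function $h$ is nondecreasing and $h(t)>t$. Hence a set of disjoint transmissions has \emph{at most one start in any interval $[t,h(t))$}.

There are finitely many packets. Packet $p$ has an integer release time $r_p$, an integer deadline $d_p$ and a positive value. Its \emph{window} is the set of feasible start times,
\[
W_p=\{t\ge r_p : h(t)\le d_p\}.
\]
A nonempty window is an interval of integers that begins at $r_p$, and its right end is nondecreasing in $d_p$. A \emph{schedule} consists of disjoint transmissions of distinct packets, each started in its window. It gains their total value. An online algorithm may abort a transmission and later restart the packet from scratch. A packet $p$ is \emph{pending} at time $t$ if $t\in W_p$ and the algorithm has not completed $p$ by time $t$.

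\begin{definition}
{\bf Look-ahead.} For an integer $k\ge1$, an algorithm has look-ahead $k$ if at each time $t$ it knows $q_u$ for all $u<h^k(t)$, where $h^k$ is the $k$-th iterate of $h$.
\end{definition}

Look-ahead $1$ reveals when a packet started now would finish. This is how we read Assumption~1 of~\cite{LZ}. Packets are either \emph{known}, meaning all given at time $0$, or \emph{online}, meaning revealed at their release times.

\section{Algorithms and Analysis}

We write $\OPT$ for the gain of an optimal offline schedule, and $\OPT(D)$ when only the packets of a set $D$ may be used.

\begin{definition}
{\bf Competitive ratio.} An algorithm with gain $\ON$ is $\rho$-competitive if there is a constant $\delta$ such that $\OPT\le\rho\cdot\ON+\delta$ on every instance. For a randomized algorithm, $\ON$ is the expected gain on an instance fixed in advance.
\end{definition}

Our lower bounds allow any $\delta$, and our algorithms have $\delta=0$.

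\subsection{Lower bounds on the competitive ratio}

In this subsection all packets are known. We start with weighted packets. The strategy of offering gradually increasing values is Woeginger's~\cite{W}. What we add is a way to play it without arrivals: every packet that might be needed is announced, and tiny changes in the channel decide which ones can be sent.

\begin{theorem}\label{t:four}
For known weighted packets and look-ahead $1$, no deterministic algorithm has a competitive ratio below $4$.
\end{theorem}

\begin{proof}
Fix $1\le\rho<\rho'<4$. Choose an integer $v_0>4$ such that $\rho v\le\rho'(v-1)$ for all $v\ge v_0/4$, and an integer $R\ge2$ with $4(\rho'/4)^{R-1}\le1$. Put $M=4^Rv_0$, $D=M+1$ and $m=D^R$.

\emph{The packets.} They form a tree. The root has value $v_0$ and position $0$. For $1\le i\le R$, each $(v_1,\ldots,v_i)\in\{1,\ldots,M\}^i$ is a child of $(v_1,\ldots,v_{i-1})$, with value $v_i$ and position
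\[
(i-1)m+\sum_{a<i}(v_a-1)D^{R-a}+v_iD^{R-i}.
\]
Positions are distinct. The packet at position $j$ has release time $2j$ and deadline $2j+2m$, so two packets overlap exactly when their positions differ by less than $m$. Every child of $(v_1,\ldots,v_i)$ comes after it and overlaps it, but does not overlap its left sibling $(v_1,\ldots,v_{i-1},v_i-1)$.

\emph{The channel.} For $0\le j\le Rm$ the adversary chooses $e_j\in\{0,1\}$ and sets $q_{2j+2m-1}$ so that
\[
q_{2j}+\cdots+q_{2j+2m-1}=1-\eta e_j .
\]
All other qualities equal $1/(2m)$. Subtracting consecutive equations gives $|q_{2j+2m-1}-q_{2j-1}|\le\eta$, so every quality is within $(R+1)\eta$ of $1/(2m)$. For small $\eta>0$, any $2m-1$ consecutive qualities sum to less than $1$, and any $2m+1$ sum to at least $1$. The packet at position $j$ then has window $\{2j\}$ if $e_j=0$, and an empty window otherwise. Also $h(2j-2)\le2j+2m-1$, so $e_j$ can be chosen after the algorithm acts at time $2j-2$. We say that the adversary \emph{offers} the packet if $e_j=0$, and that the algorithm \emph{accepts} it by starting it at time $2j$.

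\emph{The strategy.} Offer the root. Whenever a packet is accepted, offer its children in order until one of them is accepted. Each acceptance forfeits the previous one, so the algorithm gains at most the last accepted value, taken as $0$ if there is none. Stop all offers as soon as, after some response of the algorithm, the optimum of the offered packets exceeds $\rho$ times that value.

Suppose this never happens. Then the root is accepted, and every accepted value is at least $v_0/4>1$. A child with four times the value of its parent cannot be refused. So the algorithm accepts a whole path $(v_1,\ldots,v_R)$, with $v_i\le4v_{i-1}$. The left siblings along this path were offered and refused, and they do not overlap. Let $S_i=\sum_{a=1}^i(v_a-1)$. The refusal of the left sibling at depth $i\ge2$ gives
\[
S_i\le\rho v_{i-1}\le\rho'(S_{i-1}-S_{i-2}).
\]
Thus $y_i=S_i/S_{i-1}>1$ satisfies $y_2\le\rho'$ and $y_i\le\rho'(1-1/y_{i-1})\le(\rho'/4)y_{i-1}$ for $i\ge3$. This gives $y_R\le1$, a contradiction.

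Hence $\OPT>\rho\cdot\ON$. The two gains take finitely many values, so scaling all packet values in advance makes the difference exceed any $\delta$.
\end{proof}

From now on all values are $1$. The next theorem is the counterpart, for channel look-ahead, of the lower bound in~\cite{ZXZ}.

\begin{theorem}\label{t:k}
For known unit-value packets and look-ahead $k$, no deterministic algorithm has a competitive ratio below $1+1/k$.
\end{theorem}

\begin{proof}
Write packets as (release time, deadline). Take $a=(0,2k+3)$, $b=(1,3)$, $c=(2k,2k+2)$, and $p_i=(2i,2i+3)$ for $1\le i<k$. Let $q_0=\cdots=q_{2k}=1/2$. Since $h^k(1)=2k+1$, the algorithm knows no other quality at time $1$.
\begin{enumerate}
\item Assume it does not start $b$ at time $1$. Set $q_{2k+1}=0$ and $q_{2k+2}=1$. It sends neither $b$ nor $c$, so it gains at most $k$. The adversary starts $b$ at $1$, each $p_i$ at $2i+1$, and $a$ at $2k+2$.
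\item Assume it starts $b$ at time $1$. Set $q_{2k+1}=1/2$ and $q_{2k+2}=0$. It has completed nothing yet, and $q_1+\cdots+q_{2k+2}=k+1/2$, so it gains at most $k$. The adversary starts $a$ at $0$, each $p_i$ at $2i$, and $c$ at $2k$.
\end{enumerate}
In both cases the adversary gains $k+1$. Placing many copies one after another removes the effect of $\delta$.
\end{proof}

This bound tends to $1$. A second obstacle does not weaken with $k$: one urgent packet can block two transmissions of patient packets, and whether this matters depends on the channel in the distant future. The two endings used below, in which either everything expires or everything can be sent, appear for two weighted items in~\cite{B}.

\begin{theorem}\label{t:54}
For known unit-value packets and any finite look-ahead $k$, no algorithm, deterministic or randomized, has a competitive ratio below $5/4$.
\end{theorem}

\begin{proof}
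Let $n>k$ and $H=n(2n-1)$, and set $q_t=1/n$ for $t<H$. For $1\le i\le n$ there is an \emph{urgent} packet with release time $i(2n-1)-n$ and deadline $i(2n-1)$. There are also $2n$ \emph{patient} packets with release time $0$ and deadline $H+2n$. Steps $H,\ldots,H+2n-1$ have quality $0$ in the \emph{bad} channel and $1$ in the \emph{good} channel. The optimum is $2n-1$ in the bad channel and $3n$ in the good one.

Suppose a schedule completes $a$ urgent and $f$ patient packets by time $H$. Its urgent transmissions split $[0,H)$ into gaps. A gap containing $j$ unsent urgent packets has length at most $j(2n-1)+n-1<(2j+1)n$, so it holds at most $2j$ transmissions. Therefore $2a+f\le2n$.

Fix the random bits of the algorithm. It acts identically in both channels up to time $H-kn$. Let $a$ and $f$ count the urgent and patient packets it has completed by then. It completes at most $k$ more by time $H$. So it gains at most $a+f+k$ in the bad channel and at most $a+k+2n$ in the good one, and the sum is at most $4n+2k$. Taking expectations, a $\rho$-competitive algorithm satisfies $5n-1\le\rho(4n+2k)+2\delta$. Now let $n\to\infty$.
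\end{proof}

\subsection{Assume unit values and an unknown packet sequence}

The algorithm of~\cite{CJST} follows earliest-deadline-first and aborts only to rescue an urgent arrival. Before aborting, it tests whether the whole backlog remains feasible, which bounded look-ahead cannot do. We keep the rescue idea but test only whether each packet could be sent \emph{next}. To compensate, we send packets in pairs and never abort the second of a pair.

\begin{algorithm}[ht]
\caption{{\tt PAIR} (one phase; phases are repeated)}
\begin{algorithmic}[1]
\STATE Wait for the first time $s$ at which a packet is pending. Start a pending packet $a$ with the earliest deadline.
\STATE Abort $a$ and send $b$ to completion at the first time $t\in(s,h(s))$, if any, such that
(i) a packet $b$ has $r_b=t\in W_b$ and $h(s)\notin W_b$, and
(ii) every packet that was pending at some time in $[s,t)$ has $h(t)$ in its window.
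\STATE Let $e$ be the time at which $a$ or $b$ is completed. If a packet is pending at $e$, send one with the earliest deadline to completion.
\end{algorithmic}
\end{algorithm}

Both tests in line 2 need only look-ahead $2$.

\begin{theorem}\label{t:pair}
For online unit-value packets, {\tt PAIR} is $3/2$-competitive. The optimal deterministic ratio is $2$ with look-ahead $1$ and $3/2$ with any look-ahead $k\ge2$. For $k=1$ and $k=2$, the optimal ratios are the same when the packets are known.
\end{theorem}

\begin{proof}
Fix an optimal schedule and call its start times \emph{marks}. The word ``pending'' always refers to {\tt PAIR}. Call a set of packets \emph{supported} if, at every mark in the window of one of its members, some member is pending. A union of supported sets is supported, so there is a largest supported set $Z$. We make two observations.
\begin{enumerate}
\item If $y$ is pending at every mark in $W_y$, then $y\in Z$, because $\{y\}$ is supported.
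\item If $y$ and $z\in Z$ are both pending at time $u$ and $d_y\le d_z$, then $y\in Z$. Indeed, $y$ is pending at the marks of $W_y$ up to $u$, and its later marks lie in $W_z$. So $Z\cup\{y\}$ is supported.
\end{enumerate}

A phase has a first part $[s,e)$ and possibly a second part $[e,h(e))$. Each part completes one packet, and every time at which a packet is pending lies in a part. Consider a packet $p$ of the optimal schedule with mark $\tau$. If $p\in Z$, some packet is pending at $\tau$, and we charge $p$ to the part containing $\tau$. If $p\notin Z$, then {\tt PAIR} completes $p$ by Observation~1, and we charge $p$ to the part that does so.

A second part contains at most one mark, so it gets at most two charges. If a member of $Z$ is pending at $e$, then the second part exists and its packet is in $Z$ by Observation~2. In that case it gets at most one charge.

We claim that a first part gets at most two charges, and that if it gets two, a member of $Z$ is pending at $e$.
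\begin{enumerate}
\item Assume $a$ is aborted for $b$ at time $t$, so $e=h(t)$. Since $W_b\subseteq[t,h(s))\subseteq[t,e)$, all charges come from marks in $[s,e)$. Each of $[s,t)$ and $[t,e)$ contains at most one mark. If there are two charges, one has a mark $\tau<t$. Its packet is not $b$, so it belongs to $Z$, and some $z\in Z$ is pending at $\tau$. Test (ii) gives $e\in W_z$. As $z\ne b$, it is pending at $e$.

\item Assume $a$ is completed, so $e=h(s)$. The part contains at most one mark and gets at most two charges. If it gets two, then $a\notin Z$ and a member of $Z$ has a mark $\tau\in[s,e)$. Let $t$ be the first time in $[s,\tau]$ at which some $z\in Z$ is pending. Observation~2 gives $t>s$, so $t=r_z$.

Suppose $e\notin W_z$. Then $z$ passed test (i) at time $t$, so test (ii) failed. Thus some $y$, pending at a time in $[s,t)$, has a window that ends before $h(t)\le h(\tau)$. Every mark in $W_y$ is therefore at most $\tau$, while $y$ is not completed before $e>\tau$. Observation~1 gives $y\in Z$, contradicting the choice of $t$. Hence $e\in W_z$. As $z\ne a$, it is pending at $e$.
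\end{enumerate}
So a phase with one part gets at most one charge, and a phase with two parts gets at most three. This proves the ratio $3/2$.

With look-ahead $1$, start any pending packet whenever the transmitter is free, and never abort. Every packet of the optimal schedule is either completed by this algorithm or has its mark inside one of the algorithm's transmissions. This standard argument gives ratio $2$.

The lower bounds for $k=1,2$ follow from Theorem~\ref{t:k}. For online packets and larger $k$ we use the result of~\cite{CJST} that no deterministic algorithm with restarts has a ratio below $3/2$ for unit-value equal-length jobs on one machine. Such a machine is a known constant channel.
\end{proof}

\subsection{Assume unit values, a known packet sequence and a long look-ahead}

We now match Theorem~\ref{t:54}. We divide time into blocks so that almost every packet either is confined to one block or is available during many. Making room in a block for a packet of the second kind has a cost in packets of the first kind. We show that marginal costs never lie strictly between $0$ and $1/2$, and we use this gap to decide how much room to make.

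Fix an integer $N\ge10$. All constants hidden in $O(\cdot)$ are absolute. We use two classical facts about matching packets to linearly ordered slots.
\begin{itemize}
\item[(M1)] Suppose each packet is adjacent to an interval of slots. Scan the slots in order, and give each one an unmatched adjacent packet whose interval ends first, if there is one. The result is a maximum matching (Glover~\cite{G}). In our uses the right ends are nondecreasing in the deadlines, so we choose by earliest deadline and call the rule EDF.
\item[(M2)] Given a maximum matching, let $Z$ consist of the unmatched packets and all packets reachable from them by alternating paths. Every slot adjacent to $Z$ is matched to a member of $Z$, since otherwise there is an augmenting path.
\end{itemize}

Let $g_0=0$ and $g_{i+1}=h(g_i)$. \emph{Cell} $i$ is the interval $[g_i,g_{i+1})$. A schedule has at most one start in each cell. A transmission started in cell $i$ lies within cells $i$ and $i+1$, and one started at $g_i$ fills exactly cell $i$. We discard packets with empty windows. The \emph{span} of $p$ is the set of cells meeting $W_p$, and $\ell(p)$ is its size. The cells of the span other than the first and last are \emph{inner}; they are contained in $W_p$.

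The next operation is a form of the shifting technique~\cite{HM}.

\begin{definition}
{\bf Cutting at scale $\lambda$.} Given a run of at least $4N\lambda$ cells, split it from the left into stretches of $4N\lambda$ cells, ignoring any shorter remainder. The candidates of a stretch are its cells numbered $N\lambda+(2i-1)\lambda$, for $1\le i\le N$. For a candidate $c$, let $D_c$ be the set of remaining packets with $\ell\le\lambda$ whose spans contain $c$. In each stretch, choose a candidate minimizing $\OPT(D_c)$, declare it a \emph{cut cell}, and discard $D_c$.
\end{definition}

Removing the cut cells splits the run into pieces of between $N\lambda$ and $8N\lambda$ cells. Put $\lambda_j=N^{3j+1}$ for $0\le j\le N$, and $\Lambda=\lambda_N$. We prepare the instance in four steps.
\begin{enumerate}
\item Match the packets with $N<\ell\le\Lambda$ to their inner cells by EDF. Discard those left unmatched.
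\item Cut the whole time line at scale $\Lambda$. Call the pieces \emph{regions}. Every remaining packet with $\ell\le\Lambda$ now has its span in one region.
\item In each region, choose $j\in\{0,\ldots,N-1\}$ minimizing the number of its remaining packets with $\lambda_j<\ell\le\lambda_{j+1}$. Discard these packets.
\item Cut each region at its chosen scale $\lambda_j$. Call the pieces \emph{blocks} of scale $\lambda_j$.
\end{enumerate}
A remaining packet is \emph{short} if its span lies in a region and $\ell$ is at most the scale chosen for that region. Its span then lies in one block. All other remaining packets are \emph{long}. If the span of a long packet $p$ meets a block of scale $\lambda$, then $\ell(p)>N^3\lambda$. That block therefore has at most $8N\lambda\le\ell(p)/N-1$ cells.

Call a schedule \emph{regular} if it uses only remaining packets and starts each long packet in a block contained in that packet's window.

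\begin{lemma}\label{l:regular}
Some regular schedule sends at least $(1-O(1/N))\,\OPT$ packets.
\end{lemma}

\begin{proof}
For step 1, take $Z$ from (M2) and let $U$ be the set of inner cells of its members. The matching is itself a schedule, so it has at most $\OPT$ packets, and $|U|\le\OPT$. Every maximal run of $U$ has at least $N-1$ cells. In an optimal schedule, replace each member of $Z$ that starts in a cell of $U$ by the packet matched to that cell. Delete the other transmissions of members of $Z$. These start in cells adjacent to $U$, so there are at most $2|U|/(N-1)$ of them. The new schedule uses no discarded packet.

Discarding a set $D$ lowers the optimum by at most $\OPT(D)$. Candidates at scale $\lambda$ are at least $2\lambda$ cells apart and at least $N\lambda$ cells from the ends of their run. So in each of steps 2 and 4, optimal schedules for all the sets $D_c$ combine into one schedule, and $\sum_c\OPT(D_c)\le\OPT$. Each of these steps thus loses at most $\OPT/N$. Step 3 discards at most a $1/N$ fraction of the packets matched in step 1, so it also loses at most $\OPT/N$.

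Now let $\sigma$ be an optimal schedule of the remaining packets. For a long packet $p$, let $I_p$ be the run of cells from the first to the last block contained in $W_p$. At each end of the span, $I_p$ omits at most one block and one cut cell. This is at most $\ell(p)/N\le|I_p|/(N-2)$ cells.

Keep the short packets of $\sigma$. As slots, take the starts of its long packets that lie in blocks, together with $g_i$ for each block cell $i$ that no transmission of $\sigma$ overlaps. Take a maximum matching of long packets to slots, where $p$ may use the slots in $I_p$. This gives a regular schedule.

Take $Z$ from (M2) for this matching, and now let $U=\bigcup_{p\in Z}I_p$. All long packets outside $Z$ are matched, and all slots in $U$ are matched to members of $Z$. So the loss against $\sigma$ is at most the number of members of $Z$ that $\sigma$ starts in cut cells of $U$ or outside $U$. Each cut cell of $U$ is followed by a whole block in $U$, so there are at most $|U|/N$ such cells. A start outside $U$ is within $|I|/(N-2)$ cells of some maximal run $I$ of $U$. The loss is therefore $O(|U|/N)$.

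Finally, $\sigma$ overlaps at most $2\,\OPT$ cells, and every other block cell of $U$ holds a matched slot. Hence $(1-1/N)|U|\le3\,\OPT$, and the lemma follows.
\end{proof}

\begin{definition}
{\bf Plans and costs.} Consider a block of $n$ cells. A \emph{plan} is a set of disjoint transmissions starting in the block. Each is either \emph{blank} or carries a short packet started in its window, and no packet is used twice. For $0\le f\le n$, let $T(f)$ be the largest number of packets in a plan with $f$ blanks. Let $\widehat T$ be the least concave function on $[0,n]$ that is at least $T$ at the integers. The \emph{costs} of the block are $c_i=\widehat T(i-1)-\widehat T(i)$ for $1\le i\le n$.
\end{definition}

Clearly $T(f)-1\le T(f+1)\le T(f)$ and $T(n)=0$. Hence $0\le c_1\le\cdots\le c_n\le1$ and $\sum_ic_i=T(0)$.

\begin{lemma}\label{l:gap}
Every cost is either $0$ or at least $1/2$.
\end{lemma}

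\begin{proof}
Let $P$ be a plan with $T(0)$ packets and no blanks, and let $Q$ be a plan with fewer packets. We show that $Q$ can gain a packet while losing at most two blanks.

Rearrange the packets of $Q$ among its start times, within their windows, so as to minimize the total distance between the $P$-start and the $Q$-start of the packets common to both plans. Let $t_1<\cdots<t_f$ be the blank starts, and put $t_0=-\infty$ and $t_{f+1}=\infty$. No $t_i$ lies in the closed interval between the two starts of a common packet, since moving the packet to $t_i$ would reduce the distance. So both starts of a common packet lie in the same segment $[t_i,t_{i+1})$.

In some segment, $P$ starts more packets than $Q$. Replace the packets of $Q$ in this segment by those of $P$, and delete the blanks at its two ends, where they exist. No packet is duplicated. The earlier transmissions of $Q$ end by $t_i$. The inserted ones end by $h(t_{i+1})$, and the later ones of $Q$ start no sooner than that. So the result is a plan, as required.

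Let $F$ be the largest $f$ with $T(f)=T(0)$. Repeating the exchange gives $F\ge f-2(T(0)-T(f))$ for every $f$. Thus $T$, and hence $\widehat T$, is bounded by the linear function $T(0)-(f-F)/2$. So $c_i=0$ for $i\le F$ and $c_i\ge1/2$ for $i>F$.
\end{proof}

\begin{lemma}\label{l:round}
For every real $f\in[0,n]$, we have $f+T(\lceil f\rceil)\ge(1-O(1/N))\,(f+\widehat T(f))$.
\end{lemma}

\begin{proof}
Let $f'=\lceil f\rceil$, and let $\lambda$ be the scale of the block. A plan with $T(0)$ packets and no blanks overlaps at most $2T(0)$ cells, and every other cell can hold a blank. So if $f'\le n-2T(0)$, then $T(f')=T(0)$ and we are done.

Otherwise $f+2T(0)>n-1$. Since $f+\widehat T(f)\ge\max\{f,T(0)\}$, we get $f+\widehat T(f)\ge(N\lambda-1)/3$. Also $\widehat T(f')\ge\widehat T(f)-1$. It thus suffices to prove
\[
T(f')\ge\widehat T(f')-2\lambda-2 .
\]
Let $[f_1,f_2]$ be a maximal linear piece of $\widehat T$ containing $f'$, with slope $-c$. Score a plan by giving $1$ for each packet and $c$ for each blank. The maximum score is $v=\widehat T(f')+cf'$. It is attained by a plan $P$ with $f_1$ blanks and by a plan $Q$ with $f_2$ blanks.

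Number the cells $1,\ldots,n$. For $0\le j\le n+1$, let $R_j$ consist of the transmissions of $Q$ starting before cell $j$ and those of $P$ starting after cell $j$, with the second copy of any repeated packet deleted. Define $R'_j$ with $P$ and $Q$ exchanged. Both are plans. The first copy of a repeated packet starts in one of the $\lambda$ cells before $j$, so each plan has at most $\lambda$ deletions. At most two transmissions of $P$ and $Q$ start in cell $j$. The two scores therefore sum to at least $2v-2\lambda-2$. Each is at most $v$, so $R_j$ scores at least $v-2\lambda-2$.

We have $R_0=P$ and $R_{n+1}=Q$, and the number of blanks changes by at most one from $R_j$ to $R_{j+1}$. So some $R_j$ has exactly $f'$ blanks, which proves the inequality.
\end{proof}

For each block $B$, create one \emph{request} for each of its costs, in nondecreasing order of cost. A request is adjacent to the long packets whose windows contain $B$. For $\theta\in[0,1]$, let $M_\theta$ be the EDF matching on the requests of cost at most $\theta$, scanned block by block. Let $f_B(\theta)$ be the number of requests of $B$ that it matches. We average over the following distribution:
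\[
\text{with probability }\tfrac45,\ \theta\text{ is uniform on }[0,1];\qquad
\text{with probability }\tfrac15,\ \theta=1 .
\]
The algorithm only computes expectations under this distribution, so it is deterministic.

\begin{algorithm}[ht]
\caption{{\tt BLOCK}$(N)$}
\begin{algorithmic}[1]
\STATE At the start of each region, carry out preparation steps 1--4 for that region.
\FOR{each block $B$ of the region, in order}
\STATE Extend the matchings $M_\theta$ to $B$, and compute $f_B=\E f_B(\theta)$.
\STATE Take a plan with $\lceil f_B\rceil$ blanks and $T_B(\lceil f_B\rceil)$ packets.
\STATE Fill its blanks by EDF with unsent long packets whose windows contain $B$, and execute it.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:upper}
For known unit-value packets, {\tt BLOCK}$(N)$ is $(5/4+O(1/N))$-competitive as $N\to\infty$, and it uses look-ahead $9N^{3N+2}$. Hence, as $k\to\infty$, the optimal deterministic and randomized ratios with look-ahead $k$ both lie between $5/4$ and $5/4+O(\log\log k/\log k)$.
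\end{theorem}

\begin{proof}
At the start of a region, the candidates for its closing cut are at most $8N\Lambda$ cells ahead. The packets in their sets $D_c$ extend at most $\Lambda$ cells further. Running step 1 up to a given cell needs at most $\Lambda+2$ cells beyond it. So $9N\Lambda=9N^{3N+2}$ cells determine all decisions for the region.

Let $\mu(\theta)=|M_\theta|$. By (M1), this is the maximum size of a matching on the requests of cost at most $\theta$. Let $C(\theta)$ be the total cost of the requests in $M_\theta$, and let $S=\sum_BT_B(0)$ be the total cost of all requests.

\emph{The adversary's gain.} A regular schedule that starts $j$ long packets in $B$ sends at most
\[
j+\widehat T_B(j)=T_B(0)+\sum_{i\le j}(1-c_i)
\]
packets there. Match these long packets to the first $j$ requests of $B$. Over all blocks, at most $\mu(\theta)$ of the matched requests have cost at most $\theta$. Integrating over $\theta$ and using Lemma~\ref{l:regular}, we get
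\begin{equation}\label{e:opt}
(1-O(1/N))\,\OPT\le S+\int_0^1\mu(\theta)\,d\theta .
\end{equation}

\emph{The algorithm's gain.} The average of the matchings $M_\theta$ is a fractional assignment of long packets to blocks, with load $f_B\le\lceil f_B\rceil$ on block $B$. By integrality of bipartite matching and (M1), the algorithm sends at least $\sum_Bf_B=\E\mu(\theta)$ long packets. Lemma~\ref{l:round} then gives
\[
\ON\ge(1-O(1/N))\,\Phi,\qquad\text{where }\Phi=\sum_B\bigl(f_B+\widehat T_B(f_B)\bigr).
\]
In each block, $M_\theta$ matches the first $f_B(\theta)$ requests, so $\sum_B\widehat T_B(f_B(\theta))=S-C(\theta)$. By concavity,
\begin{equation}\label{e:alg}
\Phi\ge S+\E\mu(\theta)-\E C(\theta)
=S+\frac45\int_0^1\mu(\theta)\,d\theta+\frac{\mu(1)}5-\E C(\theta).
\end{equation}

\emph{The expected cost.} We show that $\E C(\theta)\le(S+\mu(1))/5$. In the uniform branch of the distribution, put $\beta=\beta(\theta)=\min\{\max\{2\theta-1,0\},1/2\}$. In the other branch, put $\beta=1/4$. By Lemma~\ref{l:gap}, every positive cost $c$ satisfies $c\ge1/2\ge\beta$. Since $|M_\theta|\le\mu(1)$,
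\[
C(\theta)\le\beta\,\mu(1)+\sum_{\text{requests with }0<c\le\theta}(c-\beta).
\]
We have $\int_0^1\beta(\theta)\,d\theta=3/16$, so $\E\beta=\frac45\cdot\frac3{16}+\frac15\cdot\frac14=\frac15$. For $c\ge1/2$,
\[
\int_c^1\beta(\theta)\,d\theta\ge\frac3{16}-\Bigl(c-\frac12\Bigr)^2=c(1-c)-\frac1{16}.
\]
A request of positive cost $c$ thus contributes to the expected sum
\[
\frac45\int_c^1(c-\beta(\theta))\,d\theta+\frac15\Bigl(c-\frac14\Bigr)\le\frac1{20}+\frac c5-\frac1{20}=\frac c5 .
\]
Summing over the requests proves the bound on $\E C(\theta)$.

Now (\ref{e:alg}) gives $\Phi\ge\frac45\bigl(S+\int_0^1\mu(\theta)\,d\theta\bigr)$, and (\ref{e:opt}) gives $\ON\ge(4/5-O(1/N))\,\OPT$. The largest $N$ with $9N^{3N+2}\le k$ is $\Theta(\log k/\log\log k)$. The lower bound is Theorem~\ref{t:54}.
\end{proof}

{\tt BLOCK} never aborts, and it inspects only packets released within its look-ahead. On a constant channel it is therefore an algorithm for the arrival look-ahead model of~\cite{ZXZ} with integer data. Its guarantee there tends to $5/4$, compared with the $4/3$ reported in that paper.

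For known unit-value packets, the exact ratio at each fixed $k\ge3$ remains open. So does the limit as $k\to\infty$ for weighted packets, which is at least $5/4$ by Theorem~\ref{t:54}.

\begin{thebibliography}{9}

\bibitem{B} M.~Bienkowski, M.~Chrobak, C.~D\"urr, M.~Hurand, A.~Je\.z, \L.~Je\.z, J.~\L opusza\'nski and G.~Stachowiak. Generalized Whac-a-Mole. arXiv:0802.1685, 2008.

\bibitem{BHM} A.~Borodin, C.~He and N.~Mottu. Revisiting real-time interval and throughput maximization. arXiv:2607.16163, 2026.

\bibitem{CJST} M.~Chrobak, W.~Jawor, J.~Sgall and T.~Tich\'y. Online scheduling of equal-length jobs: randomization and restarts help. \emph{SIAM Journal on Computing} 36(6), 2007.

\bibitem{G} F.~Glover. Maximum matching in a convex bipartite graph. \emph{Naval Research Logistics Quarterly} 14:313--316, 1967.

\bibitem{GM} M.~H.~Goldwasser and A.~B.~Misra. A simpler competitive analysis for scheduling equal-length jobs on one machine with restarts. \emph{Information Processing Letters}, 2008.

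\bibitem{HM} D.~S.~Hochbaum and W.~Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{Journal of the ACM} 32(1):130--136, 1985.

\bibitem{LZ} F.~Li and Z.~Zhang. Online maximizing weighted throughput in a fading channel. arXiv:0904.4530, 2009.

\bibitem{W} G.~J.~Woeginger. On-line scheduling of jobs with fixed start and end times. \emph{Theoretical Computer Science} 130(1):5--16, 1994.

\bibitem{ZXZ} F.~Zheng, Y.~Xu and E.~Zhang. How much can lookahead help in online single machine scheduling. \emph{Information Processing Letters} 106(2):70--74, 2008.

\end{thebibliography}

\end{document}
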